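# A Sharp Bound on the Amplification of Observation Errors in Symbolic Output Feedback Control of Contractive Linear Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much precision is lost when a state feedback law is implemented from imprecise measurements. The plant is $x_k=Ax_{k-1}+w_k$ in $\mathbb R^n$, with $\|A\|_2\le\beta<1$. Each of at most $M$ inputs determines at most $L$ possible increments $w_k$, any of which may occur regardless of the past. Unacknowledged input dropouts give $L=2$. The controller knows the state up to an adversarial error $\eta$. It must never block, and each of its runs must stay close to a run of the given law with the same inputs.

Contraction alone gives an error of order $\eta T$, where $T=1/(1-\beta)$. For fixed $L\ge2$ and all $n,M\ge2$, we prove that the optimal worst-case error is
$$\Theta\big(\eta\min\{T^{1/2},\ n^{1/6}(MT)^{1/3}\}\big).$$
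The upper bound is attained by one observer that serves every feedback law, although we do not construct it efficiently. The lower bound holds for controllers with unlimited memory. If both actual and desired runs must avoid consecutive input dropouts, a scalar example shows that the order $\eta T$ cannot be improved.

## 1 Introduction

Symbolic control replaces a physical plant by a finite model and transfers a controller back through a simulation relation. The approximate contractive alternating simulation relation (acASR) of Rungger and Tabuada [1] makes this transfer quantitative. An error $\kappa$ per step and a contraction rate $\beta$ give an accumulated error $\kappa/(1-\beta)$.

Mizoguchi and Ushio [2] extended this approach to output feedback. They combine a control abstraction with parameters $(\kappa,\beta)$ and an observation abstraction with parameters $(\kappa',\beta')$, and obtain an acASR with parameters $(\kappa+\kappa',\max\{\beta,\beta'\})$. For matching inputs and $\beta'\le\beta$, the error bound is $(\kappa+\kappa')/(1-\beta)$. Their controller needs an input that is enabled at every listed candidate, so it may block. Deadlock freedom is addressed in [3], and other output feedback designs are given in [4, 5, 6]. To our knowledge, the smallest possible amplification of the observation error has not been determined.

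Related growth rates are known in game theory. Square-root rates are classical in vector balancing games [7], and fixed finite sets of vectors admit bounded invariant sets [8, 9, 10]. The closest result that we know is due to Rote [11]; see also [12]. He showed that a pursuer who knows the position of an equally fast target up to a bounded error falls behind by $\Theta(t^{1/3})$ in time $t$. In that problem the velocities form a Euclidean ball. In ours, the increments form arbitrary finite sets that depend on the input, and a matrix acts on the accumulated error.

Here we ask how far the factor $T=1/(1-\beta)$ on the observation error can be reduced by controllers that never block. For linear Euclidean contractions with finite, history-independent sets of increments, we find the optimal order simultaneously in $T$, the dimension, and the number of inputs. When the dimension and the alphabet sizes are fixed, precision $\epsilon$ requires measurements accurate only to order $\epsilon(1-\beta)^{1/3}$, instead of $\epsilon(1-\beta)$.

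The upper bound uses minimax duality, as in online learning [13], and a maximal covariance functional of the kind used for martingales by De Meyer [14]. The main new step is Lemma 1, which shows that suitably chosen multipliers rarely cross any fixed hyperplane through the origin. The lower bound adapts the perpendicular moves of [7, 11] to a fixed finite input set.

Section 2 describes the plant. Section 3 introduces the observer, and Section 4 states the results for the closed loop. Section 5 contains the proofs. Section 6 treats the dropout constraint used in the example of [2].

## 2 Preliminaries

### 2.1 Plants and Measurements

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $s_+=\max\{s,0\}$. Throughout, $0<\beta<1$, $T=1/(1-\beta)$, $\eta>0$, $L\ge2$, and
$$g=g(n,M,T)=\min\{T^{1/2},\ n^{1/6}(MT)^{1/3}\}.$$

**Definition 1.** A *plant* $S$ consists of a real $n\times n$ matrix $A$ with $\|A\|\le\beta$, a nonempty set $U$ of at most $M$ inputs, and nonempty sets $W(u)\subset\mathbb R^n$ of at most $L$ points. Its runs satisfy
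$$x_0=0,\qquad x_k=Ax_{k-1}+w_k,\qquad u_k\in U,\quad w_k\in W(u_k).$$
After step $k$, the controller receives an arbitrary *measurement* $y_k$ with $|y_k-x_k|\le\eta$. We put $y_0=0$.

The measurement may be a quantized state, or the center of a ball of radius $\eta$ that contains all candidates of a set-valued observer. If the observation abstraction of [2] consists of the cells of a state quantizer, then $\eta$ plays the role of $\kappa'$.

A *dropout plant* has $U\subset\mathbb R^n$ and $W(u)=\{0,u\}$, so that
$$x_k=Ax_{k-1}+\theta_ku_k,\qquad\theta_k\in\{0,1\}.$$
The input matrix is absorbed into $U$.

### 2.2 State Feedback

**Definition 2.** A *state feedback law* $K$ maps each history $(u_1,w_1,\dots,u_k,w_k)$, $k\ge0$, to an input $u_{k+1}$. The runs that follow $K$ are the *desired runs*.

Exact states determine these histories, since $w_k=x_k-Ax_{k-1}$.

Symbolic laws are designed on a control abstraction $\hat S$. We use the rounding construction of [2]. Let $[\cdot]$ round to a lattice, with $|[x]-x|\le\kappa$, and let
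$$\hat x_0=0,\qquad \hat x_k=[A\hat x_{k-1}+w_k],\qquad w_k\in W(u_k).$$
The reachable part of $\hat S$ is bounded and hence finite. Runs of $S$ and $\hat S$ with the same increments satisfy the acASR inequality $|\hat x_k-x_k|\le\kappa+\beta|\hat x_{k-1}-x_{k-1}|$. Thus
$$|\hat x_k-x_k|\le\kappa T.\tag{1}$$

## 3 Observer Design

Our observer reports a single trajectory that the plant could have produced. It is not allowed to revise earlier reports.

**Definition 3.** A *tracking observer* maps each history $(u_1,y_1,\dots,u_k,y_k)$ to an increment $\hat w_k\in W(u_k)$. It generates the trajectory $\xi_0=0$, $\xi_k=A\xi_{k-1}+\hat w_k$. Its *error* is the supremum of $|x_k-\xi_k|$ over all times, inputs, increments, and measurements.

We always have
$$|y_k-Ay_{k-1}-w_k|\le2\eta.\tag{2}$$
Choosing any increment compatible with (2) gives an error of at most $4\eta T$. The following theorem improves this order.

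**Theorem 1.** Every plant in Definition 1 has a tracking observer with error at most $108L^3\eta g$. If the measurements take values in a finite set, the observer can be chosen with finitely many states.

The bound does not depend on the magnitudes of the increments.

## 4 Output Feedback Control System

**Definition 4.** An *output feedback controller* maps every sequence $(y_1,\dots,y_k)$, $k\ge0$, to an input $u_{k+1}$. It *implements $K$ with precision $\epsilon$* if, for every closed-loop run $(x_k)$, there is a desired run $(\xi_k)$ with the same inputs such that $|x_k-\xi_k|\le\epsilon$ for all $k$. We define
$$\epsilon^*(S,\eta)=\sup_K\ \inf\{\epsilon:\text{some controller implements $K$ with precision $\epsilon$}\}.$$

Equality of inputs is also required by the relations in the example of [2]. The controller may depend on $K$, and the matching desired run may be selected with hindsight.

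**Theorem 2.** Every plant in Definition 1 satisfies
$$\epsilon^*(S,\eta)\le108L^3\eta g.$$
Suppose in addition that the measurements take values in a finite set and that a nonblocking finite-state controller of $\hat S$ is given. Then there is a finite-state output feedback controller each of whose runs stays within $\kappa T+108L^3\eta g$ of a controlled run of $\hat S$ with the same inputs.

**Theorem 3.** Let $n,M\ge2$ and $\eta>0$. There are an orthogonal matrix $Q$ and a set $U\subset\mathbb R^n$ of at most $M$ inputs such that, for every $\beta\in(0,1)$, the dropout plant with $A=\beta Q$ satisfies
$$\epsilon^*(S,\eta)\ge\eta g/27.$$
For this plant, the same lower bound holds if measurements are exact but those at even times may be lost.

Thus the worst-case value of $\epsilon^*/\eta$ lies between $g/27$ and $108L^3g$. For scaled orthogonal dynamics, we can also say exactly when the amplification occurs.

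**Theorem 4.** Let $Q$ be orthogonal, and let $U=-U$ be a finite subset of $\mathbb R^n\setminus\{0\}$. Assume that the vectors $Q^ku$, for $k\ge0$ and $u\in U$, span $\mathbb R^n$, and that $|u|\le2\eta$ for all $u\in U$. Let $S_\beta$ be the dropout plant with $A=\beta Q$.

1. If $Q$ has finite order, then $\sup_\beta\epsilon^*(S_\beta,\eta)<\infty$.
2. Otherwise, $0<\limsup_{\beta\to1}(1-\beta)^{1/3}\epsilon^*(S_\beta,\eta)<\infty$.

## 5 Proofs of Main Theorems

### 5.1 Upper Bounds

We begin with three lemmas. Let $(\Omega,\mathbb P)$ be a finite probability space whose points have positive mass, and let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. For $X:\Omega\to\mathbb R^n$, define
$$F(X)=\max\mathbb E\langle X(\omega),Z\rangle,\qquad V(X)=F(X)+\tfrac12\mathbb E|X|^2.$$
The maximum is over all couplings of $\omega\sim\mathbb P$ with a point $Z$ that is uniform on $\mathbb B$.

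These couplings form a weakly compact convex set. Hence $F$ is the support function of the compact convex set of random vectors $\zeta=\mathbb E[Z\mid\omega]$. Its subgradients at $X$ are the vectors $\zeta$ that come from optimal couplings.

Independent coupling shows that $F\ge0$, and $|Z|\le1$ gives $F(X+a)\le F(X)+\mathbb E|a|$. Moreover, $F$ is convex and invariant under orthogonal maps. By the singular value decomposition, $A^\top$ is a convex combination of orthogonal matrices, so $F(A^\top X)\le F(X)$. Expanding the quadratic term, we obtain
$$V(a+A^\top X)\le V(X)+5\,\mathbb E|a|\qquad\text{if $|a|\le1$ and $|X|\le3$ on $\Omega$.}\tag{3}$$

We use Kantorovich duality [15, Theorem 5.10] in the following form. For a coupling that attains $F(X)$, there are affine functions $\ell_\omega$ with gradients $X(\omega)$ such that $\ell_\omega(Z)=\max_{\omega'}\ell_{\omega'}(Z)$ almost surely.

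**Lemma 1.** Let $\mathcal F$ be an algebra on $\Omega$, let $\sigma$ be a random vector, let $p=\mathbb E[\sigma\mid\mathcal F]$, and let $\delta>0$. There is a random vector $X$ with $\mathbb E[X\mid\mathcal F]=p$ such that:

- (a) $\delta\,\mathbb E|\sigma-X|\le V(\sigma)-V(X)$;
- (b) $|X-p|\le2\delta$ on $\Omega$;
- (c) for every fixed $b\in\mathbb R^n$,
$$\mathbb E\big[\langle b,X\rangle_+\mathbf 1\{\langle b,p\rangle\le0\}\big]\le4\sqrt n\,\delta^2|b|.$$

*Proof.* Let $X$ minimize the coercive convex function $V(X)+\delta\,\mathbb E|\sigma-X|$ subject to $\mathbb E[X\mid\mathcal F]=p$. Comparison with the feasible point $\sigma$ gives (a).

The optimality condition gives a subgradient $\zeta$ of $F$ at $X$ and an $\mathcal F$-measurable vector $c$ such that
$$|X+\zeta-c|\le\delta\quad\text{on }\Omega.\tag{4}$$
Take an optimal coupling with $\zeta=\mathbb E[Z\mid\omega]$ and the corresponding functions $\ell_\omega$. Put $\Phi=\max_\omega\ell_\omega$ and
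$$D(\omega,\omega')=\mathbb E[\Phi(Z)-\ell_{\omega'}(Z)\mid\omega]=\ell_\omega(\zeta(\omega))-\ell_{\omega'}(\zeta(\omega))\ge0.$$

Let $\omega,\omega'$ lie in the same atom of $\mathcal F$, and put $r=X(\omega)-X(\omega')$ and $s=\zeta(\omega)-\zeta(\omega')$. By (4), $|r+s|\le2\delta$. Therefore
$$0\le D(\omega,\omega')+D(\omega',\omega)=\langle r,s\rangle\le\tfrac14|r+s|^2\le\delta^2.\tag{5}$$
Since $\langle r,s\rangle\ge0$, we also have $|r|\le|r+s|\le2\delta$. Averaging over $\omega'$ proves (b).

For (c), let $b\ne0$. For $z\in\mathbb B$, define
$$h(z)=\Phi(z)-\min\{\Phi(z-tb):t\ge0,\ z-tb\in\mathbb B\}\ge0.$$
Suppose that $\langle b,p(\omega)\rangle\le0$. Then some $\omega'$ in the same atom has $\langle b,X(\omega')\rangle\le0$. For $t\ge0$,
$$\Phi(z-tb)\ge\ell_{\omega'}(z-tb)\ge\ell_{\omega'}(z).$$
Hence $h\le\Phi-\ell_{\omega'}$, and (5) gives $\mathbb E[h(Z)\mid\omega]\le\delta^2$. By Markov's inequality,
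$$\mathbb P\big(h(Z)\le2\delta^2\mid\omega\big)\ge\tfrac12.$$
The function $\Phi$ is differentiable almost everywhere, so $\nabla\Phi(Z)=X$ almost surely. The left side of (c) is thus at most
$$\frac2{v_n}\int_{\mathbb B}\langle b,\nabla\Phi(z)\rangle_+\mathbf 1\{h(z)\le2\delta^2\}\,dz,\tag{6}$$
where $v_n$ is the volume of $\mathbb B$ and $v_0=1$.

Consider a chord of $\mathbb B$ in direction $b$. Wherever the convex function $\Phi$ is increasing along the chord, $h$ equals $\Phi$ minus its minimum on the chord. The integral in (6) along this chord is therefore at most $2\delta^2|b|$. By Fubini's theorem, (6) is at most $4\delta^2|b|\,v_{n-1}/v_n$. Finally,
$$\frac{v_n}{v_{n-1}}=\int_{-1}^1(1-t^2)^{(n-1)/2}\,dt\ge\frac1{\sqrt n},$$
because the integrand is at least $1/2$ for $|t|<1/\sqrt n$. ∎

Next, we consider a game of $N$ steps. Let $\mathcal W$ be a finite family of nonempty subsets of $\mathbb R^n$, each with at most $L$ points and diameter at most $\Delta$. Suppose that the set of differences
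$$\mathcal D=\bigcup_{W\in\mathcal W}(W-W)\setminus\{0\}$$
has at most $J$ elements, where $J\ge1$. Put $G=\min\{\sqrt N,(\sqrt n\,JN)^{1/3}\}$.

Initially $z_0=e_0=0$. At step $k$, an adversary chooses $W_k\in\mathcal W$ and $w_k\in W_k$, and sets $z_k=Az_{k-1}+w_k$. It announces $W_k$ and a point $y_k$ with $|y_k-z_k|\le\Delta$. The player then chooses a vector $c_k$, and the error becomes
$$e_k=Ae_{k-1}+w_k-c_k.$$

**Lemma 2.** A player who may choose $c_k\in\operatorname{conv}W_k$ can ensure $|e_k|\le9\Delta G$ for all $k\le N$.

*Proof.* The states $z_k$ range over a finite set. Identify two announcements $y$ if their closed $\Delta$-balls contain the same points of this set, and replace each announcement by a fixed representative of its class. The set $\Omega$ of sequences $(W_k,w_k,y_k)_{k\le N}$ is then finite. Let $\mathcal F_k$ be generated by $(W_j,y_j)_{j\le k}$.

A strategy is a sequence of $\mathcal F_k$-measurable selections $c_k\in\operatorname{conv}W_k$. Strategies form a compact convex set, and the errors depend affinely on them. Let $\gamma$ be the minimum over strategies of
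$$\max_{k,\omega}|e_k(\omega)|=\max\Big\{\sum_{k,\omega}\langle\mu_k(\omega),e_k(\omega)\rangle:\ \sum_{k,\omega}|\mu_k(\omega)|\le1\Big\}.$$
We may assume $\gamma>0$. By the minimax theorem, one choice of $\mu$ makes the sum at least $\gamma$ for every strategy. Let $\mathbb P(\omega)$ be proportional to $\sum_k|\mu_k(\omega)|$, discard points of mass zero, and put $a_k=\mu_k/\mathbb P$. Then $\sum_k|a_k|\le1$ pointwise, and every strategy satisfies
$$\gamma\le\mathbb E\sum_{k=1}^N\langle a_k,e_k\rangle.\tag{7}$$

Fix $0<\delta\le1$ and put $X_{N+1}=0$. For $k=N,\dots,1$, define
$$\sigma_k=a_k+A^\top X_{k+1},\qquad p_k=\mathbb E[\sigma_k\mid\mathcal F_k],$$
and let $X_k$ be given by Lemma 1 for $\sigma_k$ and $\mathcal F_k$. The tower property gives
$$p_k=\mathbb E\Big[\sum_{j\ge k}(A^\top)^{j-k}a_j\,\Big|\,\mathcal F_k\Big].$$
Hence $|p_k|\le1$, and (b) gives $|X_k|\le3$. By (a), (3), and $V\ge0$,
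$$\delta\sum_k\mathbb E|\sigma_k-X_k|\le\sum_k\big(V(X_{k+1})-V(X_k)+5\,\mathbb E|a_k|\big)\le5.\tag{8}$$

Apply (7) to a strategy that chooses $c_k\in W_k$ to maximize $\langle p_k,c_k\rangle$. Put $b_k=w_k-c_k$. Then $b_k\in\mathcal D\cup\{0\}$ and $\langle b_k,p_k\rangle\le0$. Summation by parts yields
$$\sum_k\langle a_k,e_k\rangle=\sum_k\langle\sigma_k-X_k,e_k\rangle+\sum_k\langle X_k,b_k\rangle.\tag{9}$$

The vector $e_k-(z_k-y_k)$ is $\mathcal F_k$-measurable, and $\mathbb E[\sigma_k-X_k\mid\mathcal F_k]=0$. In expectation, we may therefore replace $e_k$ by $z_k-y_k$ in the first sum on the right of (9). By (8), the expectation of this sum is at most $5\Delta/\delta$.

For the second sum, (b) gives
$$\langle X_k,b_k\rangle\le\langle X_k-p_k,b_k\rangle\le2\delta\Delta,$$
while (c) gives
$$\mathbb E\langle X_k,b_k\rangle\le\sum_{b\in\mathcal D}\mathbb E\big[\langle b,X_k\rangle_+\mathbf 1\{\langle b,p_k\rangle\le0\}\big]\le4\sqrt n\,J\delta^2\Delta.$$
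Consequently,
$$\gamma\le\Delta\Big(\frac5\delta+N\min\{2\delta,\ 4\sqrt n\,J\delta^2\}\Big).$$
Taking $\delta=1/G$ gives $\gamma\le9\Delta G$. ∎

The next lemma removes the convex hull by a rounding argument of Shapley–Folkman type.

**Lemma 3.** A player who must choose $c_k\in W_k$ can ensure $|e_k|\le9(L+1)\Delta G$ for all $k\le N$.

*Proof.* Put $\rho=9L\Delta G$ and $E_N=\rho\mathbb B$. Define backward
$$E_{k-1}=\{e\in\rho\mathbb B:\ \forall W\in\mathcal W\ \exists c\in\operatorname{conv}W:\ Ae+L(W-c)\subseteq E_k\}.$$
These sets are convex by induction.

We claim that $0\in E_0$. Consider the game with the dilated sets $LW$, in which the player sees the current set and all earlier increments, but not the current increment. The player can itself compute an estimate of $z_k$ with error at most $L\Delta$. By Lemma 2, it has a strategy that keeps all errors in $\rho\mathbb B$. Backward induction shows that every error reachable at time $k$ under this strategy belongs to $E_k$. This proves the claim.

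Now let $e\in E_{k-1}$ and $W\in\mathcal W$, and take $c$ from the definition of $E_{k-1}$. In a convex representation of $c$, some point $\hat w\in W$ has weight at least $1/L$. Thus $Lc=\hat w+(L-1)c'$ with $c'\in\operatorname{conv}W$. For every $w\in\operatorname{conv}W$, convexity of $E_k$ gives
$$Ae+w-\hat w=Ae+L\Big(\frac{w+(L-1)c'}L-c\Big)\in E_k.\tag{10}$$

In the original game, run the strategy of Lemma 2 internally and call its moves $\bar c_k$. Starting from $f_0=0$, use (10) to play $\hat w_k\in W_k$ so that $f_k=Af_{k-1}+\bar c_k-\hat w_k$ lies in $E_k$. The actual error is the internal error plus $f_k$, so its norm is at most $9\Delta G+\rho$. ∎

**Proof of Theorem 1.** Join two points of $W(u)$ when their distance is at most $4\eta$. Let $\mathcal W$ consist of the connected components of these graphs, for all $u$. We can take
$$\Delta=4(L-1)\eta,\qquad J=ML^2.$$
All points of $W(u_k)$ compatible with (2) lie in one component. The observer therefore knows the component $W_k$ that contains $w_k$.

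Divide time into blocks of length $N=\lceil T\rceil\le2T$. In the block that starts at time $t$, put $z_k=x_{t+k}-A^kx_t$. The known vector $y_{t+k}-A^ky_t$ is within $2\eta\le\Delta$ of $z_k$. Hence the observer can use the strategy of Lemma 3 afresh in each block.

By linearity, $x_{t+k}-\xi_{t+k}$ is the error of the current block plus the terminal errors of the earlier blocks, multiplied by $A^k,A^{k+N},\dots$. Since $\beta^N\le\exp(-1)$, its norm is at most three times the bound of Lemma 3. Also $G\le Lg$, because $\sqrt2\le L$ and $(2L^2)^{1/3}\le L$. The error is thus at most
$$3\cdot9(L+1)\cdot4(L-1)\eta\cdot Lg\le108L^3\eta g.$$
The observer stores only $y_t$ and the inputs and measurements of the current block. This proves the finite-state assertion. ∎

**Proof of Theorem 2.** Use the observer of Theorem 1 and apply $u_{k+1}=K(u_1,\hat w_1,\dots,u_k,\hat w_k)$. Then $(\xi_k)$ is a desired run with the applied inputs, which proves the first assertion.

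For the second, feed $\hat x_k=[A\hat x_{k-1}+\hat w_k]$ to the given controller of $\hat S$. This sequence is a controlled run of $\hat S$, so the controller does not block. By (1), $|\hat x_k-\xi_k|\le\kappa T$. All components have finitely many states. ∎

### 5.2 Lower Bounds

Let $d$ be a positive odd integer, $m\ge1$ an integer, and $\alpha\in\mathbb R$. On $\mathbb C^d=\mathbb R^{2d}$, with its real inner product, define
$$Q(z_1,\dots,z_d)=(\exp(\mathrm i\alpha)z_d,z_1,\dots,z_{d-1}),\qquad b_j=(\exp(\mathrm i\pi j/m),0,\dots,0).$$
Consider the dropout plant with $A=\beta Q$ and $U=\{\pm b_j:0\le j<m\}$, and let $\eta=1/2$.

**Lemma 4.** There is a law $K$ with the following property. If a controller implements $K$ with precision $\epsilon$, and $r$ and $q\ge1$ are coprime integers with $|2m\alpha/\pi-r/q|\le q^{-2}$, then
$$\epsilon\ge\min\Big\{\frac{m\sqrt d\,q}{27},\ \sqrt{\frac T{16q}}\Big\}.\tag{11}$$

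*Proof.* Given inputs $u_k$ and bits $\hat\theta_k$, define bits $\theta_k$ and vectors $e_k$ recursively from $e_0=0$. Call step $k$ *blind* if $k$ is even and $|\langle Ae_{k-1},u_k\rangle|\le1/4$. At a blind step, put $\theta_k=1-\hat\theta_k$. At any other step, put $\theta_k=1$ exactly when $\langle Ae_{k-1},u_k\rangle>0$. Let
$$e_k=Ae_{k-1}+(\theta_k-\hat\theta_k)u_k.$$

The law $K$ runs this recursion with the delivery bits of its own run as $\hat\theta_k$. At step $k$, it selects the least $j$ that minimizes $|\langle Ae_{k-1},b_j\rangle|$ and applies
$$u_k=(-1)^{\hat\theta_{k-1}}b_j,\qquad\hat\theta_0=0.$$
In a desired run, the sign of $u_{k+1}$ therefore reveals $\hat\theta_k$.

We now construct a closed-loop run of the given controller. Read $\hat\theta_k$ from the sign of its input $u_{k+1}$, and let the actual delivery bits be $\theta_k$. At a non-blind step, send $y_k=x_k$. At a blind step, send
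$$y_k=Ax_{k-1}+u_k/2.$$
This measurement is valid for both values of $\theta_k$. It determines $u_{k+1}$, and hence $\hat\theta_k$, before $\theta_k$ has to be fixed, so the run is well defined. The matching desired run has delivery bits $\hat\theta_k$. Thus $x_k-\xi_k=e_k$, and $|e_k|\le\epsilon$ for all $k$.

Call step $k$ a *mismatch* if $\theta_k\ne\hat\theta_k$. Every blind step is a mismatch. The cross term $2\langle Ae_{k-1},(\theta_k-\hat\theta_k)u_k\rangle$ is at least $-1/2$ at blind steps and is nonnegative at all others. Hence
$$|e_k|^2\ge\beta^2|e_{k-1}|^2+\tfrac12\mathbf 1\{k\text{ is a mismatch}\}.\tag{12}$$

Assume that $\epsilon\le m\sqrt d\,q/27$, since otherwise (11) holds. We show that every window $t+1,\dots,t+2dq$ contains at least $d/2$ mismatches.

At least $d/2$ coordinates of $e_t$ have modulus at most $\epsilon\sqrt{2/d}$. Follow one of them as $Q$ shifts it. It occupies the first position, where the input acts, at the steps of one residue class modulo $d$. Suppose that this class has no mismatch in the window. Since $d$ is odd, the window contains $q$ even steps of this class. Between two successive ones, the coordinate is multiplied by $\beta^{2d}\exp(2\mathrm i\alpha)$.

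The numbers $lr/q$, $0\le l<q$, give all multiples of $1/q$ modulo one. By the approximation hypothesis, every angle is therefore within $3\pi/(2mq)$ of some $2l\alpha$ modulo $\pi/m$. At one of our $q$ steps, the coordinate is thus zero or within this angle of a direction perpendicular to some $b_j$. At that step,
$$|\langle Ae_{k-1},u_k\rangle|\le\epsilon\sqrt{\frac2d}\,\frac{3\pi}{2mq}\le\frac{3\sqrt2\,\pi}{54}<\frac14.$$
The step is blind, which is a contradiction. Different coordinates give different residue classes, so the window contains at least $d/2$ mismatches.

Sum (12) up to a multiple $H$ of $2dq$. Since $1-\beta^2\le2/T$, we obtain
$$\epsilon^2\Big(1+\frac{2H}T\Big)\ge\frac H{8q}.$$
Letting $H\to\infty$ gives $\epsilon^2\ge T/(16q)$. ∎

**Proof of Theorem 3.** By scaling, assume $\eta=1/2$. Let $d$ be the largest odd integer with $2d\le n$, and let $m=\lfloor M/2\rfloor$. Then $d\ge n/5$ and $m\ge M/3$. Extend $Q$ by the identity on the remaining coordinates.

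Choose $\alpha$ so that $2m\alpha/\pi$ is the golden ratio. Lemma 4 then applies to every Fibonacci number $q\ge1$. Put $s=(T/(m^2d))^{1/3}$.

- If $s<1$, then $q=1$ gives $\epsilon\ge\sqrt T/27$.
- If $s\ge1$, choose a Fibonacci number $q\in[s,2s]$. Since $m\sqrt d\,s=\sqrt{T/s}=d^{1/6}(mT)^{1/3}$, (11) gives $\epsilon\ge d^{1/6}(mT)^{1/3}/27$.

As $5^{1/6}3^{1/3}<2$, both cases give $\epsilon\ge g/54=\eta g/27$.

For the last assertion, drop the measurement at each blind step. These steps are even, and $u_{k+1}$ is again independent of $\theta_k$. The rest of the proof is unchanged. ∎

For $M=2$, the law used in this proof remembers only the last delivery bit.

Equality of inputs in Definition 4 is not essential to the lower bound. Add one state coordinate that is overwritten at each step by a label of the input, regardless of dropouts. This preserves $\|A\|\le\beta$ and $L=2$. If the labels are sufficiently far apart, closeness of the states forces equality of the inputs.

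### 5.3 Orthogonal Dynamics

**Proof of Theorem 4.** 1. We use an invariant polytope, in the spirit of [8, 9]. Let $Q^s=I$ with $s\ge1$, and put
$$P=\sum_{k=0}^{s-1}\sum_{u\in U}[-Q^ku,Q^ku].$$
Then $0$ is an interior point of $P$, and $AP\subseteq P$. Write its facet inequalities as $\langle\nu_i,z\rangle\le1$, and let $\nu=\max_i|\nu_i|$.

By compactness, there is $\tau>0$ such that, for every $z\in P$, the facets with $\langle\nu_i,z\rangle\ge1-\tau$ have a common point. For $u\in U$, the segment $[-u,u]$ is a Minkowski summand of $P$. One point of this segment therefore maximizes all of these functionals $\nu_i$ over the segment. Hence the corresponding numbers $\langle\nu_i,u\rangle$ are all nonnegative or all nonpositive.

Put $\rho=4\eta\nu/\tau$. We construct an observer that keeps $e_k=x_k-\xi_k$ in $\rho P$. Suppose that $e_{k-1}\in\rho P$. The observer knows $f=A(y_{k-1}-\xi_{k-1})$, which is within $\eta$ of $Ae_{k-1}\in\rho P$. Let
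$$\mathcal I=\{i:\langle\nu_i,f\rangle\ge\rho-3\eta\nu\}.$$

For $i\in\mathcal I$, we have $\langle\nu_i,Ae_{k-1}\rangle\ge\rho(1-\tau)$. By the sign property, the observer can choose $\hat w_k\in\{0,u_k\}$ that maximizes all these $\nu_i$ simultaneously over $\{0,u_k\}$. Then $\langle\nu_i,e_k\rangle\le\langle\nu_i,Ae_{k-1}\rangle\le\rho$.

For $i\notin\mathcal I$, we have $\langle\nu_i,Ae_{k-1}\rangle<\rho-2\eta\nu$. Since $|w_k-\hat w_k|\le2\eta$, we again get $\langle\nu_i,e_k\rangle\le\rho$.

Thus $e_k\in\rho P$, and this set does not depend on $\beta$. The construction in the proof of Theorem 2 implements every law with this error.

2. Theorem 2 shows that the upper limit is finite. Since $Q$ has infinite order, it rotates some invariant plane by an angle $\alpha$ with $\alpha/\pi$ irrational. The orthogonal projection $\Pi$ onto this plane commutes with $Q$. By the spanning assumption, $\Pi u\ne0$ for some $u\in U$.

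Repeat the proof of Lemma 4 with $d=m=1$ and inputs $\pm u$, applying $\Pi/|\Pi u|$ to the errors and inputs in the recursion. The midpoint measurements are valid because $|u|\le2\eta$. By Dirichlet's theorem, there are infinitely many admissible denominators $q$. For each such $q\ge2$ and $T=q^3$, (11) gives
$$\epsilon^*(S_\beta,\eta)\ge|\Pi u|\,T^{1/3}/27.$$
Hence the upper limit is positive. ∎

## 6 Illustrative Example

### 6.1 Physical Plant

The example of [2] assumes that dropouts never occur twice in a row. Definition 1 excludes such dependence on the past, and we now show that this restriction is necessary. Consider
$$x_k=\beta x_{k-1}+\theta_ku_k,\qquad U=\{0,1,2\},\qquad\eta=\tfrac12,$$
where neither actual nor desired runs may have $\theta_k=\theta_{k+1}=0$.

The desired law works in rounds of three steps. It first applies $1$. It then applies $2$ if the first packet was lost, and $0$ otherwise. In the third step it applies $0$.

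### 6.2 Output Feedback Control

**Proposition 1.** Every controller that implements this law has precision at least $\beta T/3$.

*Proof.* In the first step of each round, send the midpoint of the two possible states. Send exact measurements in the other steps. The controller must then choose the second input independently of the first delivery bit. We compare the contributions of the round to the states after its second step.

If the controller chooses $2$, the desired run has lost its first packet and must deliver the second. Its contribution is $2$. Let the actual delivery bits be $(1,0,1)$, with contribution $\beta$.

If the controller chooses $0$, the desired run has delivered its first packet. Its contribution is $\beta$. Let the actual bits be $(0,1,1)$, with contribution $0$.

The actual run has no consecutive losses, and each round contributes at least $\beta$ to $\xi-x$. Therefore
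$$\sup_k(\xi_k-x_k)\ge\frac\beta{1-\beta^3}\ge\frac{\beta T}3.\qquad∎$$

Thus the order $T$ is unavoidable when desired runs must respect this channel constraint. If the law is instead designed for unrestricted dropouts, Theorem 2 gives the order $T^{1/3}$, whether or not the actual channel obeys the constraint.

## 7 Conclusion

For linear Euclidean contractions with at most $L$ history-independent increments per input, the worst-case amplification of a bounded observation error has order $\min\{T^{1/2},n^{1/6}(MT)^{1/3}\}$ when $L\ge2$ is fixed and $n,M\ge2$. An observer designed independently of the feedback law attains this order. In the worst case over this class, separating observation from control therefore costs only a constant factor. A constraint linking successive dropouts can restore the order $T$ that appears in [2].

Our observer is obtained from a finite minimax problem, and its table can be exponential in $T$. We leave open an efficient construction and the optimal dependence on $L$.

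## References

[1] M. Rungger and P. Tabuada. A notion of robustness for cyber-physical systems. *IEEE Transactions on Automatic Control* 61, 2016.

[2] M. Mizoguchi and T. Ushio. Output feedback controller design with symbolic observers for cyber-physical systems. arXiv:1612.04974, 2016.

[3] M. Mizoguchi and T. Ushio. Deadlock-free output feedback controller design based on approximately abstracted observers. *Nonlinear Analysis: Hybrid Systems* 30, 2018.

[4] S. Haesaert, A. Abate, and P. M. J. Van den Hof. Observer-based correct-by-design controller synthesis. arXiv:1509.03427, 2015.

[5] R. Majumdar, N. Ozay, and A.-K. Schmuck. On abstraction-based controller design with output feedback. arXiv:2002.02687, 2020.

[6] M. Khaled, K. Zhang, and M. Zamani. A framework for output-feedback symbolic control. arXiv:2011.14848, 2020.

[7] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B* 23, 1977.

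[8] I. Bárány. On a class of balancing games. *Journal of Combinatorial Theory, Series A* 26, 1979.

[9] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser. Convex dynamics and applications. *Ergodic Theory and Dynamical Systems* 25, 2005.

[10] W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, and Ł. Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.

[11] G. Rote. Pursuit-evasion with imprecise target location. *Proceedings of SODA*, 2003.

[12] K. Klein and S. Suri. Trackability with imprecise localization. arXiv:1312.6573, 2013.

[13] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *Proceedings of COLT*, 2009.

[14] B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games and Economic Behavior* 69, 2010.

[15] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
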